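\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of the Decomposition of\\
an Integrally Convex Set into\\
Bounded and Conic Integrally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Murota and Tamura showed that an integrally convex set is the Minkowski sum
of a bounded integrally convex set and a conic one, and that a box-integer
polyhedron decomposes in the same way. This paper gives a short and
self-contained proof of both theorems. The main step averages the steps of a
walk through the integer points of the polyhedron.
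\end{abstract}

{\bf Keywords}:
Discrete convex analysis, Integrally convex set, Box-integer polyhedron,
Characteristic cone, Dickson's lemma.

\section{Introduction}
\label{SCintro}

It is a classical fact that a polyhedron is the sum of a polytope and a cone.
Murota--Tamura \cite{MT24} proved that this decomposition can be carried out
within the class of box-integer polyhedra, and also within the class of
integrally convex sets. Their paper closes by asking for shorter or more
transparent proofs. The aim of the present paper is to supply such a proof.

Integral convexity originates in the work of Favati--Tardella \cite{FT90}.
It serves as a common framework for the set classes of discrete convex
analysis \cite{Mur03}, among them L$^{\natural}$-convex and
M$^{\natural}$-convex sets. An account of the theory can be found in
Murota--Tamura \cite{MT23}.

We write $X+Y=\{x+y \mid x\in X,\ y\in Y\}$ for the {\em Minkowski sum} of
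$X,Y\subseteq\RR^{n}$. The two main theorems of \cite{MT24} have the form
$P=Q+C$ for a box-integer polyhedron $P$ (Theorem~\ref{THdecR} below) and
$S=T+G$ for an integrally convex set $S$ (Theorem~\ref{THdecZ}). In both, the
difficulty lies in showing that the characteristic cone $C$ of $P$ is
box-integer. The proof in \cite{MT24}, which is the only earlier one we know
of, has three stages. First, $C$ is shown to be generated by
$\{-1,0,+1\}$-vectors, by means of an ordering lemma for the vertices of a cube
and a nested iteration on base points \cite[Section~4.1]{MT24}. Next, this fact
and five further claims give the box-integrality of $C$
\cite[Section~4.2]{MT24}. Finally, $S=T+G$ is obtained by rounding the
coefficients of the generators \cite[Section~4.3]{MT24}.

Our proof replaces these stages by two applications of one elementary fact, a
form of Dickson's lemma \cite{Dic13}: an infinite sequence of integer points of
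$P$ has two terms whose difference, later minus earlier, lies in $C$.
For the first application, suppose that the intersection of $C$ with an
integral box $B$ has a fractional vertex. Then we can walk forever through the
integer points of $P$, with steps that lie in $B$ and strictly beyond a
supporting hyperplane of $C\cap B$. The average of some consecutive steps lies
in $C\cap B$, which is impossible. The second application shows that finitely
many translates of $C\cap\ZZ^{n}$ make up $P\cap\ZZ^{n}$. Neither generators of
$C$ nor the classical decomposition of $P$ are needed.

Several ingredients are borrowed. The second application is a standard argument
for a classical result; see Meyer \cite{Mey74} and
Schrijver \cite[Section~16.2]{Sch86} for the result. Detecting a fractional
vertex by a supporting hyperplane that avoids integer points is the idea behind
the integrality criterion of Hoffman \cite{Hof74} and Edmonds--Giles
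\cite{EG77}. Moving through $P\cap\ZZ^{n}$ by roundings of a vector of $C$
occurs already in \cite[Section~4.1]{MT24}, where the goal is to find
individual steps that belong to $C$. The new point is that it suffices for an
{\em average} of steps to belong to $C$, and that this happens automatically.

Section~\ref{SCprelim} fixes the terminology. Section~\ref{SCresult} states two
propositions and derives the theorems from them. Section~\ref{SCproof} proves
the propositions, and Section~\ref{SCconcl} contains a closing comment.

\section{Preliminaries}
\label{SCprelim}

\subsection{Polyhedra}

The convex hull of $X\subseteq\RR^{n}$ is denoted by $\overline{X}$.
By a {\em polyhedron} we mean a nonempty set $P=\{x\in\RR^{n}\mid Ax\le b\}$
given by finitely many inequalities, and by a {\em polytope} a bounded
polyhedron. The {\em characteristic cone} of $P$ is
\[
 C=\{d\in\RR^{n}\mid P+d\subseteq P\}=\{d\in\RR^{n}\mid Ad\le 0\},
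\]
so that $P+C=P$.

We call $P$ {\em rational} if $A$ and $b$ can be chosen with integer entries,
and {\em integer} if $P=\overline{P\cap\ZZ^{n}}$. A polytope is integer exactly
when its vertices are integer vectors. An integer polyhedron is rational,
because the affine hull of each of its faces is spanned by integer points.

An {\em integral box} is a set $B=\{x\in\RR^{n}\mid l\le x\le u\}$ with
$l,u\in\ZZ^{n}$ and $l\le u$. A polyhedron $P$ is {\em box-integer} if
$P\cap B$ is empty or an integer polytope for every integral box $B$
\cite[Section~5.15]{Sch03}. Such a polyhedron is integer, since each of its
points lies in some integral box. Its nonempty intersections with integral
boxes are again box-integer, since two integral boxes that meet do so in an
integral box.

\subsection{Integrally convex sets}

For $x\in\RR^{n}$ let
$N(x)=\{z\in\ZZ^{n}\mid \lfloor x\rfloor\le z\le\lceil x\rceil\}$,
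with rounding taken componentwise. A nonempty set $S\subseteq\ZZ^{n}$ is
{\em integrally convex} \cite[Section~3.4]{Mur03} if
\begin{equation}\label{icdef}
 x\in\overline{S\cap N(x)}\qquad\text{for all } x\in\overline{S}.
\end{equation}
Following \cite{MT24}, we say that $G\subseteq\ZZ^{n}$ is {\em conic} if
$\overline{G}$ is a cone.

The next proposition translates between sets and polyhedra. It is known from
Murota \cite[Section~2.2]{Mur21} and Murota--Tamura \cite[Section~4.1]{MT20},
and is taken as given in \cite{MT24}. For completeness we include a proof in
Section~\ref{SCproofdict}.

\begin{proposition}\label{PRdict}
\quad

\noindent
{\rm (1)} For a box-integer polyhedron $P$, the set $P\cap\ZZ^{n}$ is
integrally convex and has convex hull $P$.

\noindent
{\rm (2)} For an integrally convex set $S$, the set $\overline{S}$ is a
box-integer polyhedron whose set of integer points is $S$.
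\end{proposition}

\section{Results}
\label{SCresult}

\subsection{Decomposition of box-integer polyhedra}

Both theorems rest on the following two propositions, which are proved in
Sections \ref{SCproofcone} and \ref{SCprooffinite}. The first is the key result
\cite[Proposition~3.2]{MT24}, and the second is classical.

\begin{proposition}\label{PRcone}
If a polyhedron is box-integer, then so is its characteristic cone.
\end{proposition}

\begin{proposition}\label{PRfinite}
Let $P$ be a rational polyhedron with characteristic cone $C$, and put
$S=P\cap\ZZ^{n}$ and $G=C\cap\ZZ^{n}$. Then $S=(S\cap B)+G$ for some integral
box $B$.
\end{proposition}

\begin{theorem}[{\cite[Theorem~3.3]{MT24}}]\label{THdecR}
For any box-integer polyhedron $P$ there exist a box-integer polytope $Q$ and a
box-integer polyhedral cone $C$ such that $P=Q+C$.
\end{theorem}

\begin{proof}
Take $C$, $S$, $G$, and $B$ as in Proposition~\ref{PRfinite}. The polytope
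$Q:=P\cap B$ is box-integer, and so is the cone $C$ by
Proposition~\ref{PRcone}. The convex set $Q+C$ contains $(S\cap B)+G=S$. Hence
$P=\overline{S}\subseteq Q+C\subseteq P+C=P$.
\end{proof}

\begin{remark}\label{RMgen}
A polyhedral cone $C$ is generated by the vertices of $C\cap[-1,1]^{n}$.
If $C$ is box-integer, these are $\{-1,0,+1\}$-vectors. Thus
\cite[Proposition~3.1]{MT24}, the first stage of the original proof, is now a
consequence of Proposition~\ref{PRcone}.
\end{remark}

\subsection{Decomposition of integrally convex sets}

The same box and the same cone give the discrete theorem.

\begin{theorem}[{\cite[Theorem~3.6]{MT24}}]\label{THdecZ}
For any integrally convex set $S\subseteq\ZZ^{n}$ there exist integrally convex
sets $T$ and $G$ such that $T$ is bounded, $G$ is conic, and $S=T+G$.
\end{theorem}

\begin{proof}
By Proposition~\ref{PRdict}(2), $P:=\overline{S}$ is a box-integer polyhedron
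and $S=P\cap\ZZ^{n}$. Proposition~\ref{PRfinite} gives $S=T+G$ with
$T=(P\cap B)\cap\ZZ^{n}$ and $G=C\cap\ZZ^{n}$. Here $P\cap B$ is a box-integer
polytope, and $C$ is box-integer by Proposition~\ref{PRcone}. By
Proposition~\ref{PRdict}(1), $T$ and $G$ are integrally convex and
$\overline{G}=C$.
\end{proof}

\begin{remark}
Variants for L$^{\natural}$-convexity, M$^{\natural}$-convexity, and related
classes are given in \cite[Theorems 3.4 and 3.7]{MT24}. We do not repeat their
short derivations. These depend on Sections 4.1--4.3 of \cite{MT24} only through
the decomposition $S=T+G$ with $G=C\cap\ZZ^{n}$, so the present proof can be
substituted there as well.
\end{remark}

\section{Proofs}
\label{SCproof}

Propositions \ref{PRcone} and \ref{PRfinite} are proved independently of each
other from the following lemma, which is Dickson's lemma \cite{Dic13} applied to
slack vectors.

\begin{lemma}\label{LMpair}
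Let $P$ be a rational polyhedron with characteristic cone $C$. For any infinite
sequence $x^{0},x^{1},\ldots$ in $P\cap\ZZ^{n}$ there exist $j<k$ with
$x^{k}-x^{j}\in C$.
\end{lemma}

\begin{proof}
Write $P=\{x\mid Ax\le b\}$ with $A$ and $b$ integer. Then $s^{i}:=b-Ax^{i}$ is
a nonnegative integer vector for each $i$. An infinite sequence of nonnegative
integers has an infinite nondecreasing subsequence: take a smallest term, then
a smallest later term, and so on. Passing to such a subsequence once for each
component, we find $j<k$ with $s^{j}\le s^{k}$. This says that
$A(x^{k}-x^{j})\le 0$.
\end{proof}

\subsection{Proof of Proposition~\ref{PRcone}}
\label{SCproofcone}

Let $P$ be a box-integer polyhedron with characteristic cone $C$. Suppose, for
a contradiction, that $C\cap B$ has a vertex $v\notin\ZZ^{n}$ for some integral
box $B$. Choose $c\in\RR^{n}$ such that
\begin{align}
 c^{\top}d&\le c^{\top}v \qquad (d\in C\cap B), \label{cmax}\\
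 c^{\top}z&\ne c^{\top}v \qquad (z\in B\cap\ZZ^{n}). \label{cgen}
\end{align}
This is possible: as $v$ is a vertex, the vectors $c$ satisfying \eqref{cmax}
form a set with nonempty interior, while \eqref{cgen} excludes only finitely
many hyperplanes.

Let $x\in P\cap\ZZ^{n}$. Since $v\in C\cap B$, the point $x+v$ lies in
$P\cap(x+B)$. This polytope is integer, because $x+B$ is an integral box, and
so it contains an integer point $x'$ with $c^{\top}x'\ge c^{\top}(x+v)$.
Equality is excluded by \eqref{cgen} for $z=x'-x$. Starting from any
$x^{0}\in P\cap\ZZ^{n}$ and repeating the move from $x$ to $x'$, we obtain an
infinite sequence in $P\cap\ZZ^{n}$ with
\begin{equation}\label{walk}
 x^{i+1}-x^{i}\in B,\qquad c^{\top}(x^{i+1}-x^{i})>c^{\top}v
 \qquad (i=0,1,\ldots).
\end{equation}
By Lemma~\ref{LMpair} there exist $j<k$ for which the average step
\[
 d:=\frac{1}{k-j}\sum_{i=j}^{k-1}(x^{i+1}-x^{i})=\frac{x^{k}-x^{j}}{k-j}
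\]
belongs to $C$. Averaging \eqref{walk} gives $d\in B$ and
$c^{\top}d>c^{\top}v$, which contradicts \eqref{cmax}.
\qed

\subsection{Proof of Proposition~\ref{PRfinite}}
\label{SCprooffinite}

Choose points $x^{0},x^{1},\ldots$ of $S$ one after another, for as long as
possible, subject to $x^{k}\notin x^{j}+G$ for all $j<k$. By
Lemma~\ref{LMpair} the process stops. The finite set $F$ of chosen points then
satisfies $S\subseteq F+G$. For any integral box $B\supseteq F$ we obtain
\[
 S\subseteq F+G\subseteq (S\cap B)+G\subseteq (P+C)\cap\ZZ^{n}=S,
\]
and equality holds throughout.
\qed

\subsection{Proof of Proposition~\ref{PRdict}}
\label{SCproofdict}

This section only verifies the known correspondence, and uses none of the
results above.

(1) Each $x\in P$ lies in the integer polytope
$\{y\in P\mid\lfloor x\rfloor\le y\le\lceil x\rceil\}$, whose set of integer
points is $P\cap N(x)$. Hence $x\in\overline{P\cap N(x)}$, which gives both
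assertions.

(2) Put $P:=\overline{S}$. For $x\in\ZZ^{n}$ we have $N(x)=\{x\}$, so
\eqref{icdef} gives $P\cap\ZZ^{n}=S$. For $x$ in an integral box $B$ we have
$N(x)\subseteq B$, so \eqref{icdef} gives $P\cap B=\overline{S\cap B}$. In
particular, $P$ is closed, and it remains to show that $P$ is a polyhedron.

The cube $K=[-1,1]^{n}$ contains only finitely many integer polytopes. Hence
there is a finite set $W\subseteq\RR^{n}$ such that every nonempty
$P\cap(z+K)$ with $z\in\ZZ^{n}$ is described by finitely many inequalities
$a^{\top}x\le\beta$ with $a\in W$. Given $y\notin P$, let $q$ be the point of
$P$ nearest to $y$, and put $z=\lfloor q\rfloor$. Any move from $q$ toward $y$
leaves $P\cap(z+K)$, so one of the inequalities for this polytope satisfies
$a^{\top}q=\beta<a^{\top}y$. As $q$ is interior to $z+K$, it maximizes
$a^{\top}x$ over $P$ locally, and hence globally by convexity. Thus every
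$y\notin P$ violates one of the finitely many inequalities
$a^{\top}x\le\sup_{p\in P}a^{\top}p$ $(a\in W)$, and $P$ is a polyhedron.
\qed

\section{Conclusion}
\label{SCconcl}

The lack of a characterization of the inequality systems of box-integer
polyhedra is named in \cite{MT24} as a source of difficulty, and the
equivalence of box-integrality and box-total dual integrality for cones
(Chervet--Grappe--Robert \cite{CGR21}) is suggested there as a possible route to
a shorter proof. The argument above needs neither a characterization nor this
equivalence. All it asks of an inequality system is that the slacks at integer
points of the polyhedron be nonnegative integers.

\end{document}
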